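# THE PRICE OF CONNECTIVITY IN GRAPH LEARNING FROM NOISY SMOOTH SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The logarithmic barrier on node degrees is credited with making learned graphs better connected while leaving them sparse. We ask how many edges the learned graph must have before it is actually connected. Suppose that a fixed number $n\ge2$ of bounded signals on $s$ nodes are observed in Gaussian noise of variance $\epsilon$. We prove that, whatever the signals are, connectivity has a sharp threshold when the product of the two regularization weights reaches
$$\alpha\beta=\frac{\epsilon^2(n-1)^4(\log\log s)^4}{16\log^2 s}.$$
The sparsest connected graph that any tuning can produce has $s^{1+4/(n+4)-o(1)}$ edges, and we determine this number up to a factor $1+o(1)$. Below the threshold, we find the trade-off between the numbers of edges and components. Finally, we show that no convex nonincreasing barrier can lower the exponent below $1+2/(n+2)$, and that this bound is best possible.

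***Index Terms***— Graph Learning, Graph Signal Processing, Connectivity, Sparsity, Random Geometric Graphs

## 1. INTRODUCTION

Many methods for graph-structured data rely on a graph that is both sparse and connected. Sparsity makes filtering and diffusion cheap, while connectivity lets information reach every node. When no graph is given, it is common to learn one on which the observed signals are smooth [1, 2].

The formulation of Kalofolias [2] adds a Frobenius penalty and a logarithmic barrier on the degrees to the Dirichlet energy. Wang, Yao, Lei, and So [3] developed an ADMM for it, and further algorithms appear in [4, 5]. The reason given in [3] for choosing this model is that the barrier benefits connectivity at no cost in sparsity. The barrier certainly excludes isolated nodes. To our knowledge, however, it has not been determined when the learned graph is connected, or how dense it is by then.

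The closest analysis is that of Kalofolias and Perraudin [6], who predict the number of neighbors of a node by dropping the symmetry constraint. Weights of the same form arise in quadratically regularized optimal transport [7, 8], and [7] uses a constant approximation of the dual potential for uniform samples on a compact manifold. Recent formulations promote connectivity through additional spectral terms [9, 10]. Connectivity thresholds are known for graphs given by explicit local rules. Penrose [11] found the threshold for fixed-radius graphs on Gaussian samples, where the last obstruction is an isolated node. In nearest-neighbor graphs the obstructions are small components, which can be studied through their extreme points [12]. We borrow that idea. The new difficulty is that all neighborhood radii are coupled through an optimization problem, with no evident monotonicity in its parameters.

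In this paper, we find the connectivity threshold of the exact minimizer and its number of edges. The barrier reduces the number of edges needed from $s^{2-o(1)}$, for a fixed radius on a Gaussian sample, to $s^{1+4/(n+4)-o(1)}$. Connectivity nevertheless costs a polynomial factor in sparsity, and changing the barrier cannot remove this cost. Our bounds hold for all parameter values simultaneously, so they also cover parameters tuned after seeing the data.

## 2. PROBLEM FORMULATION

Let $\tilde x_1,\dots,\tilde x_s\in\mathbb R^n$ be the rows of the data matrix, and let $D_{ij}=|\tilde x_i-\tilde x_j|^2$, where $|\cdot|$ is the Euclidean norm. As in [3], the vectors $w$ and $b$ list the entries above the diagonal of the weight matrix $W$ and of $D$, and $Qw=W\mathbf 1$. We consider
$$\min_{w\ge0,\;v=Qw}\ 2b^\top w+\sum_{i=1}^s\varphi(v_i)+\beta|w|^2,\qquad\beta>0.\tag{1}$$
Here $\varphi$ is a *barrier*: a convex, nonincreasing, differentiable function on $(0,\infty)$ with $\varphi'(0+)=-\infty$, extended by its limit at $0$. The *learned graph* joins $i$ and $j$ when $W_{ij}>0$.

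The *power barrier* with exponent $\gamma>0$ and weight $\alpha>0$ has $\varphi'(v)=-\alpha v^{-1/\gamma}$. For it we write
$$\theta=\beta(\alpha/2)^\gamma,\qquad\kappa=2\gamma+2,\qquad\sigma=\frac{\kappa}{n+\kappa}.$$
The model of [2, 3] has $\varphi=-\alpha\log$, which is the case
$$\gamma=1,\qquad\theta=\alpha\beta/2,\qquad\kappa=4,\qquad\sigma=4/(n+4).$$

We assume that
$$\tilde x_i=\mu_i+\sqrt\epsilon\,g_i,\qquad|\mu_i|\le K,\tag{2}$$
where the $g_i\sim\mathcal N(0,I_n)$ are independent and the clean rows $\mu_i$ are arbitrary deterministic vectors that may depend on $s$. The quantities $n\ge2$, $K$, $\epsilon>0$, and $\gamma$ are fixed, and $s\to\infty$.

By conditioning, (2) covers the signal generator of [1, 3] whenever the true Laplacian $L$ has algebraic connectivity at least of order $\log s$. Indeed, there $\mu_i\sim\mathcal N(0,L^\dagger_{ii}I_n)$ with $L^\dagger_{ii}=O(1/\log s)$. Erdős–Rényi graphs with a fixed edge probability are an example.

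We write w.h.p. for "with probability tending to one." Constants $c,C>0$ may change from line to line and depend only on the fixed quantities.

## 3. OPTIMALITY CONDITIONS

Our analysis rests on two deterministic facts. All proofs are given in Appendix A. For $u\in\mathbb R^s$, define
$$S_i(u)=\sum_{j\ne i}(u_i+u_j-D_{ij})_+,\qquad\Phi(S)=-\tfrac12\varphi'(S/\beta).$$
The function $\Phi$ is nonnegative and nonincreasing.

**Proposition 1.** *There is a unique $u$ with $S_i(u)>0$ and $u_i=\Phi(S_i(u))$ for all $i$. The unique solution of (1) is $W_{ij}=(u_i+u_j-D_{ij})_+/\beta$ for $i\neq j$. For a power barrier, the equations read*
$$u_i^\gamma S_i(u)=\theta.\tag{3}$$

We call $u$ the *potential*. For the logarithmic barrier, $2u$ is the optimal multiplier $\lambda^*$ of [3].

**Proposition 2.** *For a power barrier, if $N\ge1$ nodes other than $j$ lie within distance $d$ of node $j$, then $\sqrt{u_j}\le d+(\theta/N)^{1/\kappa}$.*

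By (3), the learned graph depends on $(\alpha,\beta)$ only through $\theta$, as is known for $\gamma=1$ [2, 6]. We denote it by $\mathcal G_\theta$. It is unchanged if the data are multiplied by $t$ and $\theta$ by $t^\kappa$. **From now on we take $\epsilon=1$.** For other noise levels, the threshold below is multiplied by $\epsilon^{\kappa/2}$.

## 4. CONNECTIVITY ANALYSIS

The following lemma describes how the learned graph can split.

**Lemma 1.** *(i) If distinct nodes $i,j$ are not adjacent, then $u_i\le D_{ij}$.*

*(ii) Partition the nodes into two sets of size at least two, and solve (1) on each set separately. If the resulting potentials satisfy $u_i+u_j\le D_{ij}$ across the partition, then the graph learned from all nodes has no edge across it.*

Put
$$R=\sqrt{2\log s},\qquad\ell=(n-1)\log\log s,\qquad\theta_c=2\Big(\frac{\ell}{2R}\Big)^\kappa.$$

**Theorem 1.** *Fix $\delta\in(0,1)$. W.h.p., $\mathcal G_\theta$ is connected for every $\theta\ge(1+\delta)\theta_c$ and disconnected for every $\theta\le(1-\delta)\theta_c$.*

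For $\gamma=1$, this is the threshold stated in the abstract. Informally, the constant arises as follows. Single outliers occur up to distance $\ell/R$ beyond the dense part of the sample, but the barrier forces them to attach. Close *pairs* of outliers occur up to distance $\ell/(2R)$, and the two nodes of a pair can satisfy the barrier through each other. By (3), their potential then solves $2u^{\gamma+1}\approx\theta$. They reach the other nodes when $\sqrt u\approx\ell/(2R)$. Most of the proof shows that no other configuration stays separate for longer.

## 5. SPARSITY ANALYSIS

### 5.1. Logarithmic and Power Barriers

Let $\bar k(\theta)$ be the average number of neighbors in $\mathcal G_\theta$, and let $N(\theta)$ be its number of components. Let $\rho$ be the average of the densities of $\tilde x_1,\dots,\tilde x_s$, let $\omega_n$ be the volume of the unit ball, and put
$$J=\big(2^{\gamma-1}(n+2)\big)^{1-\sigma}\,\omega_n^\sigma\int\rho^{1+\sigma}.$$
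Under (2), $J$ lies between two positive constants.

**Theorem 2.** *Fix $0<a<\kappa/n$. W.h.p., uniformly over $s^{-a}\le\theta\le1$,*
$$\bar k(\theta)=(1+o(1))\,J\,s^\sigma\theta^{1-\sigma},\tag{4}$$
$$(\log s)^{-C}\,\theta^{-n/\kappa}\le N(\theta)\le(\log s)^C\,\theta^{-n/\kappa}.\tag{5}$$
*Moreover, $N(\theta)\ge s^{an/\kappa}(\log s)^{-C}$ for all $\theta\le s^{-a}$, and $\bar k(\theta)\ge cs^\sigma$ for all $\theta\ge1$.*

For the logarithmic barrier, (4) and (5) give the trade-off
$$N\cdot\bar k^{\,1+n/4}=s\,(\log s)^{O(1)}$$
throughout their range. The theorem also shows that a learned graph with $s^{1+o(1)}$ edges has $s^{1-o(1)}$ components.

**Corollary 1.** *With $o(1)$ understood in probability,*
$$\inf\{\bar k(\theta):\mathcal G_\theta\text{ is connected}\}=(1+o(1))\,J\,s^\sigma\theta_c^{1-\sigma}.$$
*For the logarithmic barrier, this is of order $s^{4/(n+4)}\big((\log\log s)^2/\log s\big)^{2n/(n+4)}$.*

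With two signals, for example, connectivity requires $s^{5/3-o(1)}$ edges.

### 5.2. Arbitrary Barriers

Steeper barriers lower the exponent, but only to a limit.

**Theorem 3.** *W.h.p., the following holds for all barriers $\varphi$ and all $\beta>0$ simultaneously. If the graph learned by (1) is connected, then its average number of neighbors is at least*
$$c\,s^{2/(n+2)}(\log s)^{-n/(n+2)}.$$

The exponent $2/(n+2)$ cannot be increased, because the exponent $\sigma$ in Corollary 1 tends to it as $\gamma\to0$. It is also essential that all nodes share the same barrier.

**Proposition 3.** *W.h.p., there are weights $\alpha_1,\dots,\alpha_s>0$ for which the barrier term $-\sum_i\alpha_i\log v_i$ yields a connected graph with $O(s\log^2s)$ edges.*

This is only an existence statement, since the weights we construct use $\rho$.

## 6. CONCLUSION AND FUTURE WORK

We determined when the log-degree model learns a connected graph from bounded signals in Gaussian noise, and how many edges this takes. Close pairs of noise outliers set the threshold, and the common barrier weight then forces polynomially many neighbors on typical nodes.

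Our results are asymptotic with $n$ fixed, and the factors of $\log\log s$ suggest slow convergence. They do not describe the experiments of [3], in which $n$ is comparable to or larger than $s$. It remains to treat growing $n$ and to find a data-driven choice of the weights in Proposition 3.

## A. SUPPLEMENTARY PROOFS

### A.1. Proofs of Propositions 1 and 2 and Lemma 1

*Proof of Proposition 1.* The objective is lower semicontinuous and strongly convex in $w$, so it has a unique minimizer. All degrees are positive there, since otherwise the value is infinite or the derivative in direction $\mathbf 1$ is $-\infty$. Optimality is therefore equivalent to
$$2D_{ij}+\varphi'(v_i)+\varphi'(v_j)+2\beta W_{ij}\ge0,\quad\text{with equality if }W_{ij}>0.$$
With $u_i=-\varphi'(v_i)/2$, this is the stated formula for $W$, and $S_i(u)=\beta v_i$. Conversely, any solution $u$ of the stated equations gives an optimal $W$, whose degrees determine $u$. □

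*Proof of Proposition 2.* Let $t=(\theta/N)^{1/\kappa}$. If $\sqrt{u_j}>d+t$, then $u_j>t^2$ and $S_j(u)>Nt^2$. Hence $u_j^\gamma S_j(u)>Nt^\kappa=\theta$, contradicting (3). □

*Proof of Lemma 1.* Part (i) follows from $u_j\ge0$. In part (ii), the two potentials together solve the equations of Proposition 1 for the full data set. □

### A.2. Geometry of the Sample

Unless stated otherwise, we use the rescaled points $p_i=R\tilde x_i$, and $D$, $u$, and $S_i=S_i(u)$ refer to these points. Equation (3) becomes $u_i^\gamma S_i=\vartheta:=R^\kappa\theta$, and the claimed threshold is $\vartheta_c=2(\ell/2)^\kappa$. Balls $B(z,r)$ are open, and $s$ is large.

Let $\nu(p)=sR^{-n}\rho(p/R)$. The *mass* of a set is the integral of $\nu$ over it, that is, its expected number of nodes. Put
$$y=-\log\nu,\qquad\Lambda=\ell+(\log\nu)_+,\qquad\Omega=B(0,2R^2).$$
Expanding the Gaussian densities gives
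$$y(p)=\frac{|p|^2-R^4}{2R^2}+\psi(p),\qquad\psi(p)=\frac n2\log(2\pi R^2)-\log\Big(\frac1s\sum_ie^{p\cdot\mu_i/R-|\mu_i|^2/2}\Big).\tag{6}$$
The function $\psi$ is $(K/R)$-Lipschitz and is $O(R)$ on $\Omega$. We use three consequences.

**(G1)** On $\Omega$, the function $y$ is $O(1)$-Lipschitz, and the density of each single $p_i$ is at most $s^{-1+o(1)}\nu$. Also $\operatorname{vol}\Omega\le CR^{2n}\le Ce^{2\ell}$.

**(G2)** If $|y(p)|=O(R)$, then $|p|=R^2+O(R)$. If also $|p'-p|=O(R)$, then
$$y(p')-y(p)=|p'|-|p|+O(|p'-p|/R).$$

**(G3)** For $t\ge0$, the set $\{p\in\Omega:t\le y(p)\le t+1\}$ has volume at most $CR^{2(n-1)}\le Ce^\ell$. This holds because $y$ grows at rate at least $1/3$ along rays beyond radius $R^2/2$.

Set $\nu_0=\ell^{2+\gamma}$ and $\zeta=\gamma/(4\gamma+2n+2)$, and define
$$h=\begin{cases}2(\Lambda^2/\nu)^{1/n},&\nu\ge\nu_0,\\ y+\log\nu_0+2,&\nu<\nu_0.\end{cases}$$
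In the first case $h=o(1)$ uniformly. We write $\nu_i,y_i,\Lambda_i,h_i$ for the values at $p_i$. With $z_{ij}=|p_j|-|p_i|$, let
$$Y_i=\sum_{j\ne i:\ z_{ij}\ge0}\big(h_i^2+(h_i+z_{ij})^2-|p_i-p_j|^2\big)_+.$$
Writing $e_i=p_i/|p_i|$, the $j$th summand equals
$$\big(2h_i(h_i+z_{ij})-|p_i||p_j|\,|e_i-e_j|^2\big)_+.\tag{7}$$

**Lemma 2.** *Fix $A>0$ and $\eta\in(0,1/10)$. The following hold w.h.p.*

* **(P1)** *Every node has $p_i\in\Omega$ and $y_i\le2\ell$.*
* **(P2)** *For every $M\ge1$, at most $2MR^{2n+3}$ nodes have $\nu_i\le M$.*
* **(P3)** *Call a dyadic cube of side at most $1$ heavy if its mass is at least the value of $\Lambda^{5/4}$ at its center. Uniformly over heavy cubes, the number of nodes is $1+o(1)$ times the mass. Consequently, if $r\le1$ and $\nu(z)r^n\ge\Lambda(z)^{3/2}$, then $B(z,r)$ contains between $c\nu(z)r^n$ and $C\nu(z)r^n$ nodes.*
* **(P4)** *If $\nu_i\le e^{AR}$, then $Y_i\le C(1+h_i)^{n+1}(\nu_i+\Lambda_i^2)$, and all nodes contributing to $Y_i$ lie within $C\Lambda_i$ of $p_i$.*
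* **(P5)** *If $y_i\ge\ell^\zeta$, then the sum of $y_j$ over all nodes $j$, including $i$, with $|p_j-p_i|\le\ell^2$ and $y_j\ge\ell^\zeta/2$ is at most $\ell/(1-\eta)$.*
* **(P6)** *There are two nodes at distance at most $2$, both with $y=(\frac12-\eta)\ell+O(1)$, such that every other node with $y_j\ge\eta\ell$ is at distance at least $9\ell$ from both.*

*Proof.* 1° A Gaussian tail bound puts all nodes in $\Omega$ w.h.p. By (G3), the set $\Omega\cap\{y>2\ell\}$ has mass $O(e^{-\ell})$. This gives (P1).

2° The set $\Omega\cap\{\nu\le2^j\}$ has mass at most $C2^jR^{2n}$. Markov's inequality, applied to the $O(R^2)$ integers $j\ge0$ with $2^j\le2s$, gives (P2).

3° By the Chernoff bound, the relative error in a heavy cube exceeds $\ell^{-1/10}$ with probability at most $2\exp(-\Lambda^{21/20}/3)\le e^{-6\Lambda}$. Heavy cubes have mass at least $1$, so they lie in $\Omega$. Since $\nu\le e^\Lambda$, each point $p$ belongs to $O(\Lambda(p))$ of them. The total failure probability is thus at most
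$$C\int_\Omega\Lambda\,\nu\,e^{-6\Lambda}\le Ce^{2\ell}\,\ell e^{-5\ell}\to0.$$
A ball as in (P3) contains a heavy cube of side comparable to $r$ and is covered by $O(1)$ such cubes. This proves (P3).

4° Condition on $p_i$ with $-AR\le y_i\le2\ell$. Then $h_i\le3\ell$ and $|p_i|=R^2+O(R)$. By (P1), we may drop from $Y_i$ the terms with $p_j\notin\Omega$ or $y_j>2\ell$. A contributing node satisfies $|p_j-p_i|\le2h_i+z_{ij}$, so (6) gives
$$y_j-y_i\ge\frac{z_{ij}|p_i|}{R^2}-\frac{K(2h_i+z_{ij})}R\ge\frac{z_{ij}}2-1.$$
Hence $z_{ij}\le C\Lambda_i$. This proves the distance bound and shows that each summand is at most $T:=Ch_i\Lambda_i$.

By (7), the contributing positions at radial offset $z$ form a spherical cap of area at most $C(h_i(h_i+z))^{(n-1)/2}$. Therefore
$$\mathbb EY_i\le C\nu_i\int_0^\infty\big(h_i(h_i+z)\big)^{(n+1)/2}e^{-z/2}\,dz\le C\nu_i(1+h_i)^{n+1}.$$
The summands are conditionally independent, so $\mathbb Ee^{Y_i/T}\le e^{2\mathbb EY_i/T}$. Thus $Y_i\le2\mathbb EY_i+5T\Lambda_i$ except with probability $e^{-5\Lambda_i}$. The expected number of exceptional nodes is at most $\int_\Omega\nu e^{-5\Lambda}\to0$. This gives (P4).

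5° Condition on $p_i$, and let $Z$ be the sum in (P5) without the term $y_i$. Independence and $\nu=e^{-y}$ give
$$\mathbb Ee^{(1-\eta)Z}\le\exp\big(C\ell^{2n}e^{-\eta\ell^\zeta/2}\big)\le2.$$
So $i$ violates (P5) with probability at most $2e^{-\ell+(1-\eta)y_i}$. By (G3), the expected number of violating nodes in $\Omega$ is at most
$$2e^{-\ell}\int_{\Omega\cap\{y\ge\ell^\zeta\}}e^{-\eta y}=O\big(e^{-\eta\ell^\zeta}\big)\to0.$$

6° Choose at least $ce^\ell$ unit vectors at mutual distances at least $4/R^2$. On each corresponding ray, take the point where $y=(\frac12-\eta)\ell$. The unit balls around these points are disjoint and have masses $M_k\asymp e^{-(1/2-\eta)\ell}$.

Let $X$ count the pairs of nodes that lie in a common ball. By the bound on single densities in (G1),
$$\mathbb EX\ge\tfrac14\sum_kM_k^2\ge ce^{2\eta\ell}.$$
Positive covariances between distinct pairs arise only when they share a node and a ball. Hence $\operatorname{Var}X\le\mathbb EX+\sum_kM_k^3\le2\mathbb EX$, and $X\ge\mathbb EX/2$ w.h.p.

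The expected number of these pairs having a third node with $y\ge\eta\ell$ within $10\ell$ of the center is at most $C\ell^ne^{-\eta\ell}\,\mathbb EX=o(\mathbb EX)$. By Markov's inequality, w.h.p. some pair has no such node. This gives (P6). □

Properties (P1)–(P6) do not involve $\vartheta$. We assume them from now on, together with the almost sure event that the norms $|p_i|$ are distinct.

**Lemma 3.** *(i) If $\nu_0\le M\le e^{O(R)}$, then at least $cM$ nodes lie within distance $(1+o(1))(y_j+\log M)_++1$ of any node $j$.*

*(ii) Suppose that node $i$ does not have the smallest norm, that $|q|=|p_i|$, and that $|q-p_i|=O(R)$. Then some node of norm less than $|p_i|$ lies within $h_i$ of $q$.*

*(iii) There is $c_0>0$ with the following property. Let $\nu_i\ge\nu_0$ and $\vartheta\le c_0\nu_i$, and put*
$$r=\max\big\{(\vartheta/\nu_i)^{1/(n+\kappa)},\ h_i/2\big\}.$$
*Then $u_j\le Cr^2$ whenever $|p_j-p_i|\le1$. Node $i$ has at most $C\nu_ir^n$ neighbors, all within distance $Cr$, and $S_i\le C\nu_ir^{n+2}$.*

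*Proof.* (i) Move radially inward from $p_j$ to the first point $z$ with $\nu(z)\ge M$. By (G2), the distance moved is at most $(1+o(1))(y_j+\log M)_+$. Now apply (P3) to $B(z,1)$.

(ii) By (6), $y(q)=y_i+O(1)$. Suppose first that $\nu_i\ge\nu_0$. If $|p_i|\le h_i/2$, any node of smaller norm will do. Otherwise, move $q$ inward by $h_i/2$ to a point $z$. Then $\nu(z)(h_i/2)^n\asymp\Lambda_i^2$, so $B(z,h_i/2)$ contains a node by (P3).

If $\nu_i<\nu_0$, move $q$ inward by $h_i-1\ge1$ to a point $z$. By (G2), $\nu(z)\asymp\nu_0$, so $B(z,1)$ contains a node. In both cases the ball lies in $B(0,|p_i|)\cap B(q,h_i)$.

(iii) By (P3), every ball $B(z,r)$ with $|z-p_i|\le1$ contains at least $c\nu_ir^n$ nodes. Since $\vartheta\le\nu_ir^{n+\kappa}$, Proposition 2 gives
$$\sqrt{u_j}\le(|p_j-p_i|-1)_++Cr\qquad\text{for every node }j.$$
A neighbor $j$ at distance $d$ satisfies $d<\sqrt{u_i}+\sqrt{u_j}\le(d-1)_++2Cr$. For small $c_0$ we have $2Cr<1$, which forces $d<2Cr$. By (P3), there are at most $C\nu_ir^n$ such nodes, and each contributes $O(r^2)$ to $S_i$. □

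Call a node a *base* if it has the smallest norm in its component but not in the whole sample. The number of components is one more than the number of bases.

**Lemma 4.** *Every base $i$ has $u_i\le h_i^2$. If also $\nu_i\ge\nu_0$ and $\vartheta\le c_0\nu_i$, then*
$$\vartheta^n\nu_i^\kappa\le C\Lambda_i^{2(n+\kappa)}.\tag{8}$$

*Proof.* All nodes of smaller norm lie in other components. Lemma 1(i) and Lemma 3(ii) with $q=p_i$ therefore give $u_i\le h_i^2$. By Lemma 3(iii),
$$\vartheta=u_i^\gamma S_i\le Ch_i^{2\gamma}\nu_ir^{n+2}.$$
If $\vartheta=\nu_ir^{n+\kappa}$, this gives $r\le Ch_i$. Otherwise $r=h_i/2$. In both cases $(\vartheta/\nu_i)^{1/(n+\kappa)}\le Ch_i$, which is (8). □

### A.3. Proof of Theorem 1

*Proof.* Choose $\eta\in(0,1/10)$ so small that
$$(1-\eta)^{-\kappa}<1+\delta,\qquad\tfrac14(1-\delta)^{2/\kappa}+\eta^2<\big(\tfrac12-2\eta\big)^2.\tag{9}$$
In steps 1°–4°, we suppose that $\vartheta\ge(1+\delta)\vartheta_c$ and that a base $i$ exists, and we derive a contradiction.

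1° *It is impossible that $\nu_i\ge\nu_0$ and $\vartheta\le c_0\nu_i$.* Indeed, (8) would then hold. If $\nu_i\le e^\ell$, its right side is $O(\ell^{2n+2\kappa})$, while its left side is at least $c\ell^{\kappa n+(2+\gamma)\kappa}$, and $\kappa>2$. If $\nu_i>e^\ell$, its right side is at most a fixed power of $\log\nu_i$, while its left side is at least $\nu_i^\kappa$.

2° *All edges have length $O(R)$.* By (6), every node $j$ in the component of $i$ has $\nu_j\le e^{CR}\nu_i$. By (P1) and (P2), this component has at most $e^{CR}\nu_i$ nodes. By Lemma 1(i), each of them has $u_j\le16R^4$. Hence
$$\vartheta\le h_i^{2\gamma}e^{C_1R}\nu_i,\tag{10}$$
where $C_1$ depends only on $n$ and $K$.

Take $A=2nC_1/\gamma$ in Lemma 2. If $\nu_i>e^{AR}$, then $h_i\le\nu_i^{-1/(2n)}$, and (10) gives $\vartheta=o(\nu_i)$, contrary to 1°. So $\nu_i\le e^{AR}$, and (10) gives $\vartheta\le e^{O(R)}$. Proposition 2 and Lemma 3(i) with $M=\vartheta$ now give $\sqrt{u_j}=O(R)$ for every node $j$.

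3° *We have $\vartheta\le h_i^{2\gamma}Y_i$.* Let $j$ be a neighbor of $i$, so that $z_{ij}\ge0$. Its radial projection $q=|p_i|e_j$ satisfies $|q-p_i|\le|p_j-p_i|=O(R)$. By Lemma 3(ii), a node of another component lies within $h_i+z_{ij}$ of $p_j$. Thus $u_j\le(h_i+z_{ij})^2$. Together with $u_i\le h_i^2$, this gives $S_i\le Y_i$ and the claim.

4° We distinguish three cases.

If $\nu_i\ge\nu_0$, then $h_i=o(1)$, and (P4) gives $Y_i\le C\nu_i$. So $\vartheta=o(\nu_i)$, contrary to 1°.

If $\nu_i<\nu_0$ and $y_i<\ell^\zeta$, then $h_i\le2\ell^\zeta$ and $\Lambda_i\le2\ell$. By (P4),
$$\vartheta\le C\ell^{\zeta(2\gamma+n+1)}\,\ell^{2+\gamma}=C\ell^{2+3\gamma/2}=o(\vartheta_c),$$
which is again a contradiction.

Finally, let $y_i\ge\ell^\zeta$, and let $I$ be the set of nodes contributing to $Y_i$. It is nonempty because $S_i>0$. By (P4) and (G2), each $j\in I$ lies within $O(\ell)$ of $p_i$ and has $y_j=y_i+z_{ij}+o(1)$. Therefore $h_i=(1+o(1))y_i$ and $h_i+z_{ij}=(1+o(1))y_j$. By (P5),
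$$h_i+\sum_{j\in I}(h_i+z_{ij})\le H:=\frac{(1+o(1))\,\ell}{1-\eta}.$$
In particular, $h_i\le H/2$. By (7), $Y_i\le2h_i(H-h_i)$. Since $t\mapsto t^{\kappa-1}(H-t)$ increases on $[0,H/2]$,
$$\vartheta\le2h_i^{\kappa-1}(H-h_i)\le2(H/2)^\kappa=(1+o(1))(1-\eta)^{-\kappa}\vartheta_c.$$
This contradicts (9). Hence no base exists, and the graph is connected.

5° Now let $\vartheta\le(1-\delta)\vartheta_c$. Solve (1) separately on the pair from (P6) and on the remaining nodes. By symmetry, both nodes of the pair have the same potential $u_*$. It satisfies $u_*^\gamma(2u_*-d^2)=\vartheta$, where $d\le2$ is their distance. Thus
$$u_*\le(\vartheta/2)^{2/\kappa}+2\le\tfrac14(1-\delta)^{2/\kappa}\ell^2+2.$$
For the remaining nodes, apply Proposition 2 and Lemma 3(i) with $M=\max\{\vartheta,\nu_0\}$. Deleting two nodes only changes the constant in that lemma, so
$$\sqrt{u_j}\le(y_j)_++o(\ell).\tag{11}$$

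If $y_j\ge\eta\ell$, then $u_*+u_j\le5\ell^2$, while $j$ is at distance at least $9\ell$ from the pair. If $y_j<\eta\ell$, then $u_j\le(\eta^2+o(1))\ell^2$, while by (G2) the distance is at least $(\frac12-2\eta-o(1))\ell$. In view of (9), Lemma 1(ii) shows that the pair is a component. □

### A.4. Proofs of Theorem 2 and Corollary 1

We first record a counting bound, stated in the original coordinates $\tilde x_i$.

**Lemma 5.** *W.h.p., the following holds for every barrier, every $\beta>0$, and every $r\le1$ with $sr^n\ge C$. If $S_i\ge S_*$ for all nodes with $u_i\le r^2$, then the average number of neighbors is at least $c\min\{sr^n,\,S_*/r^2\}$.*

*Proof.* W.h.p., a sufficiently large fixed cube contains at least $11s/12$ nodes. Call a node *high* if $u_i>r^2$ and *low* otherwise.

Suppose that at least $s/3$ nodes are high. Then at least $s/4$ high nodes lie in the cube. Divide it into $O(r^{-n})$ cells of diameter at most $r$. High nodes in a common cell are adjacent, so by convexity there are at least $cs^2r^n$ edges.

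Otherwise, let $T\ge S_*$ be the minimum of $S_i$ over the low nodes. Since $\Phi$ is nonincreasing, every high node has $S_j<T$. Thus
$$\sum_{\text{low}}S_i-\sum_{\text{high}}S_j\ge sT/3.$$
Edges between the two classes cancel on the left, and an edge between low nodes contributes at most $4r^2$. So there are at least $sS_*/(12r^2)$ edges. □

*Proof of Theorem 2.* In steps 1°–4°, we use the rescaled coordinates and let $s^{-a}\le\theta\le1$. Since $a<\kappa/n=\sigma/(1-\sigma)$, we can fix $\xi\in(0,1)$ with $\sigma(1-\xi)-a(1-\sigma)>\xi$.

1° *The potential at dense nodes.* Let $\nu_i\ge s^{1-\xi}/2$ and $r=(\vartheta/\nu_i)^{1/(n+\kappa)}$. Then $r=o(1)$ and $\nu_ir^n\ge s^\xi$, so $r$ is the radius in Lemma 3(iii). Define $\bar u\asymp r^2$ by
$$\bar u^\gamma\,\nu_i\int_{\mathbb R^n}(2\bar u-|z|^2)_+\,dz=\bar u^\gamma\,\nu_i\,\frac{2\omega_n}{n+2}(2\bar u)^{(n+2)/2}=\vartheta.\tag{12}$$
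We claim that $u_i=(1+o(1))\bar u$ uniformly.

By Lemma 3(iii), there is a constant $C_2$ with $|u_j-\bar u|\le C_2r^2$ for all nodes in $B(p_i,1)$. Among these nodes, let $k$ maximize
$$|u_j-\bar u|-C_2r^{3/2}|p_j-p_i|.$$
Comparison with $j=i$ gives $|u_k-\bar u|\ge|u_i-\bar u|$ and $|p_k-p_i|\le\sqrt r$. By maximality, all nodes $j$ within distance $O(r)$ of $p_k$ satisfy
$$|u_j-\bar u|\le|u_k-\bar u|+o(r^2).\tag{13}$$
These include all neighbors of $k$, by Lemma 3(iii).

Near $p_k$ we have $\nu=(1+o(1))\nu_i$, and dyadic cubes of side comparable to $r/\log s$ are heavy. Tiling by these cubes, (P3) and (12) give
$$\sum_{j\ne k}(T-D_{kj})_+=(1+o(1))\,\vartheta/\bar u^\gamma\qquad\text{whenever }T=2\bar u+o(r^2).$$
If $u_k\ge\bar u$, then (13) gives $u_k+u_j\ge2\bar u-o(r^2)$, and hence
$$\vartheta=u_k^\gamma S_k\ge(1-o(1))(u_k/\bar u)^\gamma\,\vartheta.$$
If $u_k<\bar u$, then $u_k+u_j\le2\bar u+o(r^2)$, and hence $\vartheta\le(1+o(1))(u_k/\bar u)^\gamma\vartheta$. In both cases $|u_k-\bar u|=o(r^2)$, which proves the claim.

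2° *The number of edges.* Let $\nu_i\ge s^{1-\xi}$. Step 1° applies to every node within $O(r)$ of $p_i$. So $i$ is adjacent to all other nodes within $(1-o(1))\sqrt{2\bar u}$, and to none beyond $(1+o(1))\sqrt{2\bar u}$. By (P3) and (12), its number of neighbors is $1+o(1)$ times
$$\omega_n\nu_i(2\bar u)^{n/2}=\big(2^{\gamma-1}(n+2)\theta\big)^{1-\sigma}\big(\omega_ns\rho(\tilde x_i)\big)^\sigma.$$

Put $k_0=s^\sigma\theta^{1-\sigma}\ge s^\xi$. By (P2), at most $s^{1-\xi+o(1)}$ nodes have $s^{\xi/2}\le\nu_i<s^{1-\xi}$. By Lemma 3(iii), each has at most $C(k_0+\Lambda_i^2)\le Ck_0$ neighbors. At most $s^{\xi/2+o(1)}$ nodes have $\nu_i<s^{\xi/2}$, and each has fewer than $s$ neighbors. Both groups contribute $o(sk_0)$ to the total.

Finally, Chebyshev's inequality gives $s^{-1}\sum_i\rho(\tilde x_i)^\sigma=\int\rho^{1+\sigma}+o(1)$ w.h.p. The terms are bounded, so omitting $o(s)$ of them changes the average by $o(1)$. This proves (4).

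3° *The upper bound in (5).* We have $\theta\le\vartheta\le R^\kappa$ and $\Lambda_i\le2\log s$. By Lemma 4, every base either has $\nu_i<\max\{\nu_0,\vartheta/c_0\}$ or satisfies (8). In both cases $\nu_i\le(\log s)^C\theta^{-n/\kappa}$. Now apply (P2).

4° *The lower bound in (5).* Let $d$ be a power of $2$ with $\log s\le d^{-n}\le s^{an/\kappa}$. Since $\nu(0)=s^{1-o(1)}$, there is a point at which $\nu=d^{-n}$. Within distance $1$ of it, place $\Theta(d^{-n})$ disjoint balls of radius $2d$. Each has mass $\Theta(1)$. Call such a ball, with center $z$, *good* if:

* $B(z,d)$ contains exactly two nodes, both in $B(z,d/100)$;
* every point of the sphere $\partial B(z,d)$ has at least two nodes within distance $d/10$.

For a Poisson process of intensity $\nu$, this has probability at least $c$. To see this, take a $(d/20)$-net of the sphere of bounded size, and require two points in $B(q,d/20)\setminus B(z,d)$ for each net point $q$. By Le Cam's coupling, the nodes in the ball differ from that process in total variation by at most $\sum_i\mathbb P(p_i\in B(z,2d))^2$. This is $o(1)$ by (G1). So the number $Z$ of good balls has mean at least $cd^{-n}$.

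Resampling one node changes $Z$ by at most $2$, and only if its old or new position lies in one of the balls. The Efron–Stein inequality gives $\operatorname{Var}Z\le Cd^{-n}$. Hence $Z\ge cd^{-n}$ except with probability $Cd^n$. Summing the geometric series, this holds w.h.p. for all the above $d$ at once.

Suppose that $\vartheta^{1/\kappa}\le d/100$. Solve (1) separately on the central pair of a good ball and on the remaining nodes. By Proposition 2, the pair has $\sqrt u\le0.03d$. A remaining node $j$ at distance $t\ge d$ from $z$ has another remaining node within $t-0.9d$, so $\sqrt{u_j}\le t-0.89d$. Its distance from the pair is at least $t-0.01d$. By Lemma 1(ii), the pair is a component, so $N(\theta)\ge cd^{-n}$.

Choose $d$ with $100\vartheta^{1/\kappa}\le d<200\vartheta^{1/\kappa}$. If $d^{-n}\ge\log s$, this proves the lower bound in (5). Otherwise, that bound follows from $N(\theta)\ge1$. The value of $d$ chosen for $\theta=s^{-a}$ also works for all smaller $\theta$.

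5° *Large $\theta$.* For $\theta\ge1$, apply Lemma 5 with $r=s^{-1/(n+\kappa)}$ and $S_*=r^{-2\gamma}$, which is allowed by (3). This gives $\bar k(\theta)\ge cs^\sigma$. □

*Proof of Corollary 1.* By Theorem 1, w.h.p. $\mathcal G_{(1+\delta)\theta_c}$ is connected and every connected $\mathcal G_\theta$ has $\theta>(1-\delta)\theta_c$. Formula (4) applies on $[(1-\delta)\theta_c,1]$. For $\theta\ge1$, we have $\bar k(\theta)\ge cs^\sigma$, which is of larger order because $\theta_c\to0$. Since $\delta$ is arbitrary, the result follows. □

### A.5. Proof of Theorem 3

*Proof.* Use Lemma 2 with $\gamma=1$ and $\eta=1/20$. In the rescaled coordinates, the equations of Proposition 1 read $u_i=\tilde\Phi(S_i)$, where $\tilde\Phi(S)=R^2\Phi(S/R^2)$.

1° Suppose that $\tilde\Phi(1)\le1$. Then no node, in any subproblem, has both $u_j>1$ and $S_j>1$. Consequently $\sqrt{u_j}\le d_j+1$, where $d_j$ is the distance to the nearest other node of that subproblem.

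Solve (1) separately on the pair from (P6) and on the remaining nodes. The pair has potential at most $9$. The remaining nodes satisfy (11), by Lemma 3(i) with $M=\nu_0$. The distance bounds in step 5° of Appendix A.3 then show that the pair is a component.

2° A connected learned graph therefore has $\Phi(R^{-2})>R^{-2}$. In the original coordinates, every node with $u_i\le R^{-2}$ then has $S_i>R^{-2}$. Apply Lemma 5 with $S_*=R^{-2}$ and $r=(sR^2)^{-1/(n+2)}\le R^{-1}$. Both terms of the minimum equal $s^{2/(n+2)}R^{-2n/(n+2)}$. □

### A.6. Proof of Proposition 3

*Proof.* Take $\gamma=1$, work in the rescaled coordinates, and set $u_i=h_i^2$. Join $i$ and $j$ when $u_i+u_j>D_{ij}$. By Lemma 3(ii), every node except the innermost has a neighbor of smaller norm. So this graph is connected and $S_i(u)>0$ for all $i$.

With $\alpha_i=2u_iS_i(u)/\beta$, the weights $(u_i+u_j-D_{ij})_+/\beta$ satisfy the optimality conditions of Appendix A.1 for the barrier term $-\sum_i\alpha_i\log v_i$. The weights $\alpha_i/R^4$ give the same graph on the original data.

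Charge each edge to an endpoint $i$ with the larger value of $h$, so that its length is less than $2h_i$. By (P3), a node with $\nu_i\ge\nu_0$ is charged $O(\Lambda_i^2)=O(\log^2s)$ times. An edge charged to a node with $\nu_i<\nu_0$ has length $O(\ell)$, so by (G1) both its endpoints have $\nu\le(\log s)^C$. By (P2), there are at most $(\log s)^C$ such edges. The total is $O(s\log^2s)$. □
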